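# Identifying the mesa-optimizer that minimizes next-token prediction error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained to predict random linear dynamical systems acquire an internal learning algorithm, which experiments have matched to regularized least squares. Here we determine which algorithm the training objective selects, for the noisy orthogonal dynamics on which the phenomenon was discovered. We prove that in high dimension the loss minimizer reduces to a single gradient step whose singular values are set to one, the update used by the Muon optimizer. This rule has no hyperparameters and is asymptotically optimal at every noise level, on average over a sequence of any length. Deep linear Transformers approach the minimum loss, whereas optimally regularized least squares has more than twice the optimal regret on long sequences. We also compute the few-shot learning curve of the minimizer in the small-noise limit. It rises until the number of examples reaches half the dimension, and eventually falls to zero. Few-shot learning and its early ascent are therefore both consequences of minimizing the next-token loss.

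---

A sequence model trained only to predict its next input can come to run a learning algorithm in its forward pass. Von Oswald et al. [1] gave a concrete instance of such a mesa-optimizer. They trained Transformers on trajectories of random orthogonal linear systems, and found that the networks fit a linear model to the context by approximate least squares. The same networks could learn from few-shot prompts, although their error first increased and later settled at a suboptimal level.

Subsequent theory has mostly asked what a given architecture does. One layer of linear attention learns a gradient step on noiseless sequences [2, 3]. Deeper networks can approximate least squares on stable systems [4], and can do so at second-order rates on regression prompts [5, 6]. Least squares has also become the target of new sequence layers [1, 7]. A model that is free to minimize the loss will instead compute a posterior mean [8], but this observation does not say what algorithm that is. For the sequences of [1] the question is delicate. They are not stationary, they do not mix, and their length is comparable to their dimension $n$. The standard analysis of such systems begins at lengths of order $n\log n$ [9].

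In this paper we identify the algorithm. The main tool is an exact symmetry of noisy orthogonal trajectories, which controls their conditioning without any mixing. We then compare the algorithm with least squares, and derive its behavior on few-shot prompts.

## Results

We use the fully-observed linear generator of [1]. Each sequence has its own transition matrix $W$, drawn from the Haar measure on $O(n)$ with $n\ge2$, and
$$s_1\sim\mathcal N(0,I),\qquad s_{t+1}=Ws_t+\sigma\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I),\quad\sigma>0 .$$
Given $W$, the token $s_t$ has covariance $v_tI$, where $v_t=1+(t-1)\sigma^2$.

A predictor $f$ outputs $f_t=f_t(s_{1:t})$. Its excess error on a given context, and its regret, are
$$\mathcal E_t(f)=\mathbb E\big[\,|f_t-Ws_t|^2\,\big|\,s_{1:t}\big],\qquad \mathcal R_T(f)=\sum_{t=1}^T\mathbb E\,\mathcal E_t(f).$$
The next-token loss $\frac12\sum_{t\le T}\mathbb E|s_{t+1}-f_t|^2$ equals $\frac12(Tn\sigma^2+\mathcal R_T(f))$.

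The in-context objective is $L_t(\Phi)=\frac12\sum_{j<t}|s_{j+1}-\Phi s_j|^2$. We write
$$G_t=\sum_{j<t}s_{j+1}s_j^\top=-\nabla L_t(0),\qquad H_t=\sum_{j<t}s_js_j^\top .$$
The least-squares mesa-optimizer of [1] predicts $f^\lambda_t=G_t(H_t+I/\lambda)^{-1}s_t$.

### Deep linear Transformers approach the minimum of the loss

Let $G_t=\sum_ig_iu_iw_i^\top$ be a singular value decomposition, and put $m_i=g_i/\sigma^2$. Define
$$Z(m)=\int_{O(n)}e^{\sum_im_iO_{ii}}\,dO,\qquad \psi_i=\frac{\partial\log Z}{\partial m_i}.$$

**Proposition 1 (The loss minimizer).** *The almost surely unique minimizer of the next-token loss is*
$$f^*_t=\sum_i\psi_i\,u_iw_i^\top s_t .$$
*Consider causal, single-head, linear self-attention networks with tokens $[0,s_t,s_{t-1}]$, where $s_0=0$ and the output is read from the first block. For fixed $n,\sigma,T$, the infimum of their loss over depth and parameters is the loss of $f^*$. Every minimizing sequence of networks converges to $f^*$ in mean square.*

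The formula for $f^*$ is the classical conjugacy of the matrix Fisher distribution [10]. The second statement shows that $f^*$ is the right object to study for the architecture and token format of [1].

### The optimal mesa-optimizer is one orthogonalized gradient step

Each coefficient $\psi_i$ is a ratio of integrals over $O(n)$, and depends on the noise level and on the whole spectrum of $G_t$. Our main result is that the nonzero coefficients can be replaced by one. Define
$$U_t=\sum_{i:\,g_i>0}u_iw_i^\top,\qquad f^{\rm or}_t=U_ts_t .$$
The matrix $U_t$ minimizes $\langle\nabla L_t(0),\Phi\rangle$ over $\|\Phi\|_{\rm op}\le1$. It is one step of steepest descent in the spectral norm, taken from zero with unit step size. This is the idealized Muon update [11, 12]. When $G_t$ is invertible it is also the orthogonal Procrustes estimate [13].

**Theorem 1 (Optimality of one orthogonalized step).** *On every context, $\mathcal E_t(f^{\rm or})\le2\,\mathcal E_t(f^*)$. For every fixed $\sigma>0$,*
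$$\lim_{n\to\infty}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T\mathbb E\!\left[\frac{\mathcal E_t(f^{\rm or})}{\mathcal E_t(f^*)}\right]=1 .$$
*Moreover, for every $\delta>0$, $\mathbb E\,\mathcal E_t(f^*)=(1+o(1))(n-t+1)v_t$ uniformly over $t\le(1-\delta)n$.*

The ratio compares excess errors, so the unavoidable noise $n\sigma^2$ has already been removed. Since $\mathcal E_t(f)=\mathcal E_t(f^*)+|f_t-f^*_t|^2$, the theorem also identifies the predictions. On all but a vanishing fraction of contexts, the distance between $f_t^{\rm or}$ and $f^*_t$ is negligible compared with the estimation error of $f_t^*$ itself.

### A noisy trajectory is conditioned like independent data

The obstacle to Theorem 1 is that the trajectory might barely explore many directions. On those directions $\psi_i$ would be far from one. The following result limits their number.

**Proposition 2 (Exact conditioning of windows).** *Let $S=[s_i,\dots,s_t]$ consist of $L=t-i+1\le n$ consecutive tokens. For every $\sigma>0$, the squared distance from $s_t$ to the span of the other columns has exactly the law of $v_t\chi^2_{n-L+1}$. If $L\le n-2$, then*
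$$\mathbb E\operatorname{tr}(S^\top S)^{-1}\le\frac{L}{v_i\,(n-L-1)} .$$

These are the formulas for independent Gaussian vectors, although here each token is almost a rotation of the previous one. The proof shows that the partial correlation between the two ends of a window has a universal law. For noiseless sequences this law is the distribution of Verblunsky coefficients found by Killip and Nenciu [14]. Proposition 2 shows that it survives noise of any size.

### Least squares pays more than twice the optimal regret

Without noise, $G_t=WH_t$, and $U_t$ coincides with the minimum-norm least-squares solution. With noise the two rules separate, and no choice of regularizer closes the gap.

**Theorem 2 (The price of least squares).** *Fix $n\ge2$ and $\sigma>0$. As $T\to\infty$,*
$$\mathcal R_T(f^*)\sim n(n-1)\sigma^2\log T,\qquad \mathcal R_T(f^{\rm or})=\mathcal R_T(f^*)+O(1),$$
$$\inf_{\lambda>0}\mathcal R_T(f^\lambda)\sim2n^2\sigma^2\log T .$$

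By Proposition 1, sufficiently deep linear Transformers can therefore attain a strictly lower loss than exact least squares. Least squares is not the limit of loss-minimizing networks as their depth grows.

### The loss minimizer is a few-shot learner with early ascent

We now present the same predictors with a prompt $x_1,y_1,\dots,x_N,y_N,x_{N+1}$, as in [1]. The inputs $x_i$ are independent standard Gaussians, $W$ is Haar distributed, and $y_i=Wx_i+\sigma'\epsilon_i$ with $0\le\sigma'\le\sigma$. Half of the transitions, those from $y_i$ to $x_{i+1}$, are spurious.

For $\tau>0$ and $0<q<\bar q:=\min(1,\tau)/|1-\tau|$, let
$$p(q)=\sqrt{\frac{q(1+q)(1+(1-\tau)q)}{\tau-(1-\tau)q}},\qquad \eta(q)=\frac{1+(1-\tau)q}{(1+2q)\,p(q)}-\frac{\tau\,p(q)}{1+p(q)^2}.\tag{1}$$
Let $q_*$ be the first zero of $\eta$, or $\bar q$ if there is none.

**Theorem 3 (The few-shot learning curve).** *Let $n\to\infty$, $N/n\to\tau$ and $\sigma\to0$. For both $f=f^*$ and $f=f^{\rm or}$,*
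$$\frac1n\,\mathbb E|f_{2N+1}-Wx_{N+1}|^2\ \longrightarrow\ \Lambda(\tau)=1+\min(1,2\tau)-\frac4\pi\int_0^{q_*}\eta(q)\,dq .$$

*(i) For $0<\tau<\frac12$, the curve is strictly increasing and equals*
$$\Lambda(\tau)=1+\frac{4\tau}\pi\int_0^{\bar q}\frac{p(q)}{1+p(q)^2}\,dq .$$

*(ii) As $\tau\to\infty$, $\Lambda(\tau)=O(1/\tau)$. For every choice of $\lambda=\lambda_n$, the lower limit of the normalized error of $f^\lambda$ is at least $\frac14-O(\tau^{-1/2})$.*

Predicting zero has error $1$. Thus examples harm the optimal next-token predictor until their number reaches $n/2$. This proves, for the exact minimizer, the explanation of early ascent [15] by spurious transitions that was proposed in [1]. The persistent error at large $N$, in contrast, belongs to least squares and disappears at the optimum.

When $\sigma'>0$, the prompt law is absolutely continuous with respect to the training law. For fixed $n,\sigma$ and $T\ge2N+1$, the networks of Proposition 1 then converge to $f^*$ in probability on these prompts as well.

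## Discussion

Our results confirm the mesa-optimization hypothesis at the level of the training objective, and they change the identity of the optimizer. The optimal predictor needs only the first gradient $G_t$, and never forms the input covariance $H_t$. It corrects for poor conditioning by flattening the spectrum of that gradient.

The estimator itself is old. Procrustes fits have been used to learn conservative dynamics [16], and Parshakova et al. [17] interpret the Muon update as a posterior mode. Theorem 1 shows that this mode predicts as well as the posterior mean in high dimension, from one non-mixing trajectory whose length may be proportional to $n$. Muon has also been adopted on empirical grounds as the inner optimizer of test-time training layers [18, 19]. We have given a sequence prediction problem for which that choice is optimal.

The conclusion depends on the generator. For Gaussian transition matrices the posterior mean is regularized least squares, so the optimizer that emerges reflects the geometry of the task distribution. Our theorems describe minimizers of the loss. They do not show that gradient-based training finds them, and Proposition 1 gives no bound on depth. Theorem 1 averages over positions and contexts, and the separation in Theorem 2 is proved for fixed dimension. Partially observed and nonlinear systems remain open.

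## Methods

We write $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may depend on $\sigma$ in Lemma 2 and in the proofs of Theorems 1 and 2. Put $\xi_j=W^\top\epsilon_j$. Given $W$, these are independent standard Gaussians. With $X=[s_1,\dots,s_{t-1}]$ and $\Xi=[\xi_1,\dots,\xi_{t-1}]$,
$$W^\top G_t=H_t+\sigma N_t,\qquad N_t=\Xi X^\top .\tag{2}$$

### Proof of Proposition 1

For orthogonal $W$, $L_t(W)$ equals $-\langle W,G_t\rangle$ plus a term that does not depend on $W$. Under the posterior, the matrix $O_{ij}=u_i^\top Ww_j$ therefore has density $e^{\sum m_iO_{ii}}/Z(m)$. Conjugating by diagonal sign matrices shows that its mean is diagonal. The diagonal entries are the $\psi_i$, and $\psi_i=0$ when $m_i=0$. Hence $f^*_t=\mathbb E[s_{t+1}\mid s_{1:t}]$, and
$$\mathcal E_t(f)=\mathcal E_t(f^*)+|f_t-f_t^*|^2 .\tag{3}$$

Write $f_t^*=\Psi(G_t)s_t$, where $\Psi$ is bounded and odd. The finite measure $\sum_{t\le T}\mathbb E[\,|s_t|^2(\delta_{G_t}+\delta_{-G_t})]$ has an exponential moment, so polynomials are dense in its $L^2$ space. We can thus approximate $\Psi$ by an odd matrix-valued polynomial $P$. It remains to compute $P(G_t)s_t$ exactly.

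Let $y_1,\dots,y_n$ be the coordinates of the first token block. A layer with rank-one weight products can use coordinate $a$ of the second block as its value, coordinate $b$ of the third as its key, and any token coordinate $y$ as its query. It then performs $y_k\leftarrow y_k+\theta(G_t)_{ab}\,y$ at all positions, for any constant $\theta$.

We apply the register construction of Ben-Or and Cleve [20]. Suppose that, for a monomial $\pi$, we can add $\pm\pi(G_t)s_{t,j}$ to any register while changing nothing else. For $l\ne k$, the four steps
$$y_k\mathrel{-}=(G_t)_{ab}y_l,\qquad y_l\mathrel{+}=\pi s_{t,j},\qquad y_k\mathrel{+}=(G_t)_{ab}y_l,\qquad y_l\mathrel{-}=\pi s_{t,j}$$
add $(G_t)_{ab}\,\pi s_{t,j}$ to $y_k$ and change nothing else. By induction we obtain every monomial of positive degree, and hence $P(G_t)s_t$. Convergence of minimizing sequences follows from Eq. 3. ∎

### Two auxiliary estimates

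**Lemma 1.** *With $\bar m=\frac1n\sum_jm_j$,*
$$0\le1-\psi_i\le\frac n{n+m_i},\qquad 1-\psi_i^2\ge\frac n{4(n+m_i+2\bar m)} .$$

*Proof.* Take expectations under the density $e^{\sum m_iO_{ii}}/Z$, which is invariant under transposition. For $j\ne i$ put $\alpha_{ij}=\mathbb EO_{ij}^2$ and $\beta_{ij}=-\mathbb EO_{ij}O_{ji}$. Both are symmetric in $i,j$, and $\beta_{ij}\le\alpha_{ij}$. Differentiating $\int O_{ij}e^{\sum m_kO_{kk}}dO$ along a rotation of columns $i$ and $j$ gives the first identity below. The second says that row $i$ has unit norm:
$$\psi_i=m_i\alpha_{ij}+m_j\beta_{ij},\qquad \partial_i\psi_i+\psi_i^2+\sum_{j\ne i}\alpha_{ij}=1 .\tag{4}$$
Here $\partial_i\psi_i=\operatorname{Var}O_{ii}\ge0$, so $0\le\psi_i\le1$.

By Eq. 4 and Jensen's inequality,
$$1-\psi_i^2\ge\psi_i\sum_{j\ne i}\frac1{m_i+m_j}\ge\frac{\psi_i(n-1)}{m_i+2\bar m}$$
whenever $\psi_i>0$. This proves the second claim if $\psi_i\ge\frac12$. Otherwise $1-\psi_i^2\ge\frac34$, and the claim is immediate.

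Next we show that $\beta_{ij}\ge0$. Put $x_j=m_j^2$. Then $Z={}_0F_1(\frac n2;\frac x4)$, a hypergeometric function of real matrix argument [21, Theorem 7.4.1]. By its zonal series, it is the locally uniform limit of ${}_1F_1(-M;\frac n2;-\frac x{4M})$ as $M\to\infty$. The Laguerre form of Kaneko's integral [22; 23, Chapter 13] states that
$${}_1F_1\big(-M;\tfrac n2;-x\big)\ \propto\ \int_{(0,\infty)^M}\prod_{j,k}(x_j+y_k)\prod_ke^{-2y_k}\prod_{k<l}|y_k-y_l|^4\,dy .$$
The logarithmic derivative in $x_i$ is the mean of $\sum_k(x_i+y_k)^{-1}$ under a measure that does not depend on the index $i$. Hence $\psi_i/m_i\ge\psi_j/m_j$ when $0<m_i<m_j$. By Eq. 4, $m_j\psi_i-m_i\psi_j=(m_j^2-m_i^2)\beta_{ij}$. So $\beta_{ij}\ge0$, and continuity covers equal or zero values.

It follows that $\alpha_{ij}\le\psi_i/m_i$. As a function of $m=m_i$ alone, $\psi=\psi_i$ therefore satisfies
$$\psi'\ge1-\psi^2-(n-1)\psi/m,\qquad\psi(0)=0 .$$
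The function $m/(m+n)$ satisfies the reverse differential inequality. The difference $m/(m+n)-\psi$ starts at zero and is nonincreasing wherever it is positive, so it is never positive. ∎

The second estimate is the block small-ball argument of Simchowitz et al. [9].

**Lemma 2.** *For $t\ge n$ and an integer $2\le b\le t/4$, we have $H_t\succeq c\,bt\,I$ except with probability $\exp(Cn\log t-ct/b)$.*

*Proof.* Fix a unit vector $u$ and cut the context into blocks of $b$ tokens. Given $W$ and the earlier blocks, each $u^\top s_j$ in the second half of a block is Gaussian with variance at least $cb$. For a smaller constant $c'$, its square exceeds $c'b$ with probability at least $3/4$. By Markov's inequality, the block contributes at least $cb^2$ to $u^\top H_tu$ with conditional probability at least $1/2$.

Azuma's inequality gives $u^\top H_tu\ge cbt$ except with probability $e^{-ct/b}$. Also $\|H_t\|\le Ct^3$ except with probability $e^{-ct}$. A union bound over a $t^{-3}$-net of the sphere finishes the proof. ∎

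### Proof of Proposition 2

The case $L=1$ is immediate, so let $L\ge2$. Let $V$ be the span of the interior tokens $s_{i+1},\dots,s_{t-1}$. Its complement has dimension $D=n-L+2$.

*The symmetry.* The token $s_{i+1}$ is independent of $W$. Given $s_{i+1},\dots,s_t$, the density of $W$ is therefore proportional to
$$\exp\Big(\sigma^{-2}\sum_{j=i+1}^{t-1}s_{j+1}^\top Ws_j\Big).$$
This density is invariant under $W\mapsto WO$ for every orthogonal $O$ that fixes $V$ pointwise. Note that $O$ need not fix $s_t$.

Given $W$, the sequence is a Gaussian Markov chain. Reversing time gives
$$s_i=\frac{v_i}{v_{i+1}}W^\top s_{i+1}+\text{isotropic Gaussian noise},$$
where the noise is independent of $W$ and of all later tokens. The conditional law of $s_i$ given $s_{i+1},\dots,s_t$ is thus invariant under every such $O$.

Let $\kappa$ be the cosine of the angle between the projections of $s_i$ and $s_t$ onto $V^\perp$. We conclude that $\kappa$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^D$. It is independent of the collection consisting of $s_{i+1},\dots,s_t$, the projection of $s_i$ onto $V$, and $|s_i|$.

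*Distances.* Adding $s_i$ to $V$ multiplies the squared distance of $s_t$ by the independent factor $1-\kappa^2\sim\mathrm{Beta}(\frac{D-1}2,\frac12)$. This turns $v_t\chi^2_D$ into $v_t\chi^2_{D-1}$. The first claim follows by induction on $L$.

*The inverse Gram matrix.* Let $\varphi_{i,t}$ be the coefficient vector for which $S\varphi_{i,t}$ is the normalized residual of $s_t$ against the other columns. Define $\varphi^*_{i,t}$ in the same way for $s_i$, and extend these vectors by zeros outside their windows. They satisfy the least-squares lattice recursion [24]:
$$\varphi_{i,t}=\frac{\varphi_{i+1,t}-\kappa\,\varphi^*_{i,t-1}}{\sqrt{1-\kappa^2}},\qquad \varphi^*_{i,t}=\frac{\varphi^*_{i,t-1}-\kappa\,\varphi_{i+1,t}}{\sqrt{1-\kappa^2}} .$$
The two vectors on the right are functions of the Gram matrices of the two shorter windows. They are therefore jointly independent of $\kappa$.

For $D\ge4$, the cross terms in the squared norms have mean zero, and $\mathbb E\frac{1+\kappa^2}{1-\kappa^2}=\frac{D-1}{D-3}$. Let $A_L$ be the supremum of $\mathbb E|\varphi|^2$ and $\mathbb E|\varphi^*|^2$ over windows of length $L$ that start at or after $i$. Then $A_1=1/(v_i(n-2))$ and $A_L\le\frac{n-L+1}{n-L-1}A_{L-1}$. Hence
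$$\mathbb E|\varphi_{i,t}|^2\le A_L\le\frac{n-1}{v_i(n-L)(n-L-1)} .\tag{5}$$
The vectors $S\varphi_{i,j}$, for $i\le j\le t$, are orthonormal. So $\operatorname{tr}(S^\top S)^{-1}=\sum_j|\varphi_{i,j}|^2$, and the bounds in Eq. 5 telescope to the second claim. ∎

### Proof of Theorem 1

Put $z_i=w_i^\top s_t$ and $\mathcal E^*_t=\mathcal E_t(f^*)$. Since $|Ws_t|=|s_t|$,
$$\mathcal E_t^*=\sum_i(1-\psi_i^2)z_i^2,\qquad \Delta_t:=|f^{\rm or}_t-f_t^*|^2=\sum_{g_i>0}(1-\psi_i)^2z_i^2 .\tag{6}$$
Thus $\Delta_t\le\mathcal E^*_t$, and Eq. 3 gives the first claim.

For the limit, take any sequence $T=T_n$ and draw $t$ uniformly from $\{1,\dots,T\}$. As the ratio is bounded, it suffices to show that $\Delta_t/\mathcal E_t^*\to0$ in probability. Fix $0<\delta<\frac12$. The positions with $t<\delta T$ or $|t-n|<\delta n$ have probability $O(\delta)+o(1)$, so we may discard them. Constants below may depend on $\delta$.

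**Comparing $G_t$ with $H_t$.** Let $K\ge9\sigma^2\max(n,t)$. With probability tending to one, $\sigma^2\|\Xi\|^2\le K$. On this event, Eq. 2 gives, for every $u$,
$$\big||G_tu|-|H_tu|\big|\le\sqrt{K\,u^\top H_tu}\le\tfrac12|H_tu|+\tfrac12K|u| .\tag{7}$$
It follows that
$$(H_t+K)^2\preceq8(G_t^\top G_t+K^2),\qquad (G_t^\top G_t)^{1/2}\preceq2(H_t+K),\tag{8}$$
where the second bound uses operator monotonicity of the square root.

Let $\bar s$ be the projection of $s_t$ onto the span of the earlier tokens, and let $R_t=(H_t+K)^{-1}$. Every $w_i$ with $g_i>0$ lies in that span. Lemma 1 gives $(1-\psi_i)^2\le K^2/(g_i^2+K^2)$. Inverting the first bound in Eq. 8, we obtain
$$\Delta_t\le8K^2\,\bar s^\top R_t^2\,\bar s .\tag{9}$$

**Short contexts: $t\le(1-\delta)n$.** Take $K=9\sigma^2n$ and $i=\min(t,\lceil\sqrt n\rceil)$. Regress $s_t$ on $s_i,\dots,s_{t-1}$, with coefficients $a$ and residual $r$. Write $s^\perp=s_t-\bar s$. Then
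$$\tfrac18\Delta_t\le K\bar s^\top R_t\bar s=\min_{a'}\big(K|a'|^2+|\bar s-Xa'|^2\big)\le K|a|^2+|r|^2-|s^\perp|^2 .$$
Also $\mathcal E_t^*\ge|s^\perp|^2$, because $G_ts^\perp=0$.

By Proposition 2, $|r|^2\sim v_t\chi^2_{n-t+i}$ and $|s^\perp|^2\sim v_t\chi^2_{n-t+1}$, so their ratio tends to one in probability. If $i=t$, then $a=0$. Otherwise $|a|^2\le|r|^2|\varphi_{i,t}|^2$, and Eq. 5 gives $K\,\mathbb E|\varphi_{i,t}|^2\le C/v_i\to0$. Hence $\Delta_t/\mathcal E_t^*\to0$ in probability, uniformly in this range of $t$.

By Eq. 6 and Cauchy–Schwarz, $0\le\mathcal E_t^*-|s^\perp|^2\le2|s_t|\sqrt{\Delta_t}$. Since $\Delta_t\le|s_t|^2$, the right side has expectation $o(nv_t)$. This proves the last claim of the theorem.

**Long contexts: $t\ge n^{3/2}$.** Lemma 2 with $b=\lceil t^{1/4}\rceil$ gives $H_t\succeq ct^{5/4}I$ with probability tending to one. By Eq. 7 with $K=9\sigma^2t$, all $g_i$ are then at least $ct^{5/4}$. Therefore
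$$\Delta_t/\mathcal E_t^*\le\max_i(1-\psi_i)\le Cn\,t^{-5/4}\to0 .$$

**Intermediate contexts.** It remains to treat $T\le n^{3/2}/\delta$ and $t_0\le t\le T$, where $t_0=\lceil\max((1+\delta)n,\delta T)\rceil$. Take $K=9\sigma^2T$, and note that $\bar s=s_t$.

We first bound $\mathcal E^*_t$ from below. We use the standard estimate $\mathbb E(\operatorname{tr}W^k)^2\le Cn$, uniform in $k\ge1$. It follows from the determinantal law of the eigenangles on each component of $O(n)$ [25, Chapter 3], under which the trace has mean $O(1)$ and variance $O(n)$. For $j<t$, Wick's formula gives
$$\mathbb E(s_t^\top s_j)^2\le v_t^2\big(\mathbb E(\operatorname{tr}W^{t-j})^2+2n\big)\le CnT^2 .$$
By the second bound in Eq. 8, $\sum_iz_i^2m_i=O_P(nT^3)$ and $\bar m=O_P(T^2)$. Moreover $|s_t|^2\ge cnT$ with probability tending to one. Lemma 1 and Jensen's inequality with weights $z_i^2/|s_t|^2$ now give
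$$1/\mathcal E_t^*=O_P(T/n^2).\tag{10}$$

We next bound $\Delta_t$. The interval $[\delta t_0/3,t_0)$ contains $B\ge cT/n$ disjoint windows of $n$ tokens, all with $v_j\ge cT$. Let $H^{(k)}$ be the sum of $s_js_j^\top$ over window $k$. Proposition 2 yields two estimates for these windows.

First, $\det H^{(k)}$ is a product of successive squared distances, so
$$\mathbb E\log\det H^{(k)}\ge\sum_{j=1}^n\mathbb E\log(cT\chi_j^2)\ge n\log(cTn).$$
By concavity of $\log\det$, $\mathbb E\log\det(H_{t_0}+K)\ge n\log(cT^2)$. On the other hand, bounding the determinant by the trace gives $\mathbb E\log\det(H_{T+1}+K)\le n\log(CT^2)$. With $\ell_t=s_t^\top R_ts_t$, the matrix determinant lemma then yields
$$\mathbb E\sum_{t=t_0}^T\log(1+\ell_t)\le Cn .\tag{11}$$

Second, let $d=\lceil n/\sqrt T\rceil$, which tends to infinity. Keeping only $n-d$ tokens of a window leaves $d$ zero eigenvalues, so
$$\mathbb E\operatorname{tr}(H^{(k)}+K/B)^{-1}\le\frac{dB}K+\frac{Cn}{Td}.$$
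By convexity of the trace of the inverse,
$$\mathbb E\operatorname{tr}R_{t_0}\le\frac1{B^2}\sum_k\mathbb E\operatorname{tr}(H^{(k)}+K/B)^{-1}\le C\Big(\frac dT+\frac{n^2}{T^2d}\Big)\le\frac{Cn}{T^{3/2}} .$$
The Sherman–Morrison formula gives $\operatorname{tr}R_t-\operatorname{tr}R_{t+1}=s_t^\top R_t^2s_t/(1+\ell_t)$. Summing over $t$,
$$\mathbb E\sum_{t=t_0}^T\frac{K^2s_t^\top R_t^2s_t}{1+\ell_t}\le Cn\sqrt T .\tag{12}$$

At the random position $t$, on the event $t\ge t_0$, Eq. 11 shows that $\ell_t=O_P(1)$. Eqs. 9 and 12 then show that $\Delta_t=O_P(n/\sqrt T)$. Together with Eq. 10,
$$\Delta_t/\mathcal E_t^*=O_P(\sqrt T/n)=O_P(n^{-1/4}).$$
Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 2

Here constants may depend on $n$. Fix a small $\varepsilon>0$. By Lemma 2, Gaussian tail bounds and Burkholder's inequality, the event
$$|s_t|^2\le t^{1+\varepsilon},\qquad t^{2-\varepsilon}I\preceq H_t\preceq t^{2+\varepsilon}I,\qquad\|N_t\|\le t^{1+\varepsilon}\tag{13}$$
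fails with probability smaller than any power of $1/t$. Quantities whose moments grow polynomially in $t$ can therefore be estimated on this event alone.

**A linear problem.** We follow the method of Lai and Wei [26, 27]. Let $\mathcal S$ be a linear space of $n\times n$ matrices, of dimension $D$, and define $Y_t:\mathcal S\to\mathbb R^n$ by $Y_t\Omega=\Omega s_t$. Put
$$V_t=I+\sum_{j<t}Y_j^*Y_j,\qquad M_t=\sum_{j<t}Y_j^*\xi_j,\qquad\Omega_t=V_t^{-1}M_t,\qquad e_t=\Omega_ts_t .$$
The spectrum of $V_t-I$ lies between the extreme eigenvalues of $H_t$. We claim that
$$\sum_{t\le T}\mathbb E|e_t|^2\sim2D\log T .\tag{14}$$

Let $Q_t=\langle M_t,V_t^{-1}M_t\rangle$ and $P_t=Y_tV_t^{-1}Y_t^*$. The Woodbury identity gives
$$\mathbb E[Q_{t+1}-Q_t\mid W,s_{1:t}]=-e_t^\top(I+P_t)^{-1}e_t+\operatorname{tr}P_t(I+P_t)^{-1}.$$
On the event in Eq. 13, both $\|P_t\|$ and $|e_t|^2$ are at most $t^{-1+O(\varepsilon)}$. Up to summable errors, the right side is therefore $-|e_t|^2+\log\det(I+P_t)$. Since $\det V_{t+1}=\det V_t\det(I+P_t)$,
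$$\sum_{t<T}\mathbb E|e_t|^2=\mathbb E\log\det V_T-\mathbb EQ_T+O(1).$$
The first term on the right is $(2+o(1))D\log T$.

For the second term, take $\rho=T^{2-\varepsilon}$. Average the exponential martingale $\exp(\langle\Omega,M_t\rangle-\frac12\langle\Omega,(V_t-I)\Omega\rangle)$ over $\Omega\sim\mathcal N(0,I/(1+\rho))$. Jensen's inequality gives
$$\mathbb E\langle M_T,(V_T+\rho)^{-1}M_T\rangle\le\mathbb E\log\det\frac{V_T+\rho}{1+\rho}\le\varepsilon D\log T+O(1).$$
On the event in Eq. 13, $V_T^{-1}\preceq2(V_T+\rho)^{-1}$. As $\varepsilon$ is arbitrary, $\mathbb EQ_T=o(\log T)$. This proves Eq. 14.

**The orthogonalized step.** Let $\mathcal S$ be the skew-symmetric matrices, so that $2D=n(n-1)$ and
$$2\Omega_t+\Omega_tH_t+H_t\Omega_t=N_t-N_t^\top .$$
On the event in Eq. 13, for large $t$, the matrix $O=W^\top U_t$ is the orthogonal polar factor of $H_t+\sigma N_t$. It maximizes $\langle O,H_t+\sigma N_t\rangle$. Comparison with $I$ gives
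$$\|O-I\|_F\le2\sigma\|N_t\|_F/\lambda_{\min}(H_t)\le t^{-1+O(\varepsilon)} .$$
The symmetric part of $O-I$ equals $-\frac12(O-I)^\top(O-I)$, so it has norm at most $t^{-2+O(\varepsilon)}$. Let $A$ be the skew part. The symmetry of $O^\top(H_t+\sigma N_t)$ yields
$$AH_t+H_tA=\sigma(N_t-N_t^\top)+O(t^{O(\varepsilon)}).$$
Hence $\|O-I-\sigma\Omega_t\|\le t^{-2+O(\varepsilon)}$. This error is square-summable after multiplication by $|s_t|$, so Eq. 14 gives $\mathcal R_T(f^{\rm or})\sim n(n-1)\sigma^2\log T$.

Lemma 1 gives $\Delta_t\le t^{-3+O(\varepsilon)}$ on the same event. Therefore $\mathcal R_T(f^{\rm or})-\mathcal R_T(f^*)=O(1)$.

**Least squares.** Let $\mathcal S$ be all matr, so that $D=n^2$ and $\Omega_t=N_t(H_t+I)^{-1}$. With $\gamma=1/\lambda$,
$$W^\top f_t^\lambda-s_t=(\sigma N_t-\gamma I)(H_t+\gamma I)^{-1}s_t .$$
If $\gamma\le\sqrt t$, this differs from $\sigma e_t$ by at most $t^{-1+O(\varepsilon)}$ on the event in Eq. 13. Taking $\gamma=1$ proves the upper bound.

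For $\gamma\le T^\varepsilon$, summing over $t\ge T^{2\varepsilon}$ gives the uniform lower bound $(1-2\varepsilon-o(1))\,2n^2\sigma^2\log T$. For $\gamma>T^\varepsilon$, we have $|f_t^\lambda|\le\|G_t\||s_t|/\gamma\le|s_t|/2$ on that event for all large $t\le T^{\varepsilon/3}$. The regret is then at least a positive power of $T$. ∎

### Proof of Theorem 3

Write $x=x_{N+1}$, $x_i^0=x_i$, $x_i^+=Wx_i$ and $x_i^-=W^\top x_{i+1}$. Then
$$A:=\frac1nW^\top G_{2N+1}=\frac1n\sum_{i\le N}\Big(x_i^0(x_i^0)^\top+x_i^-(x_i^+)^\top\Big)+o(1),$$
where the last term comes from the label noise and vanishes in operator norm, with all moments. The norm of $A$ is bounded with exponentially high probability. Limits for polynomials in $A,A^\top$ thus extend to continuous functions of $A^\top A$, and to their products with $A$.

**Removing the dependence.** Let $A^\circ$ be the same sum with all the vectors $x_i^0,x_i^+,x_i^-$ independent. We claim that, for every word $\omega$ in a matrix and its transpose,
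$$\lim\tfrac1n\mathbb E\,x^\top\omega(A)x=\lim\tfrac1n\mathbb E\operatorname{tr}\omega(A^\circ).\tag{15}$$

For a word of length $k$, expand $\operatorname{tr}(\omega(A)xx^\top)$ into products of $k+1$ rank-one factors. Each factor has one index and two vector slots, and the query factor has index $N+1$. A slot of type $0$, $+$ or $-$ with index $i$ holds $W^ax_{i+o}$, where $(a,o)$ is $(0,0)$, $(1,0)$ or $(-1,1)$, respectively. Given $W$, apply Wick's formula. A pair of slots has covariance $W^{a-a'}\mathbf 1\{i+o=i'+o'\}$.

Each pairing determines *index cycles*, which alternate between pairs and rank-one factors, and *trace cycles*, which alternate between pairs and inner products.

- An index cycle has at most one free index, and the cycle containing the query has none. It requires the signed sum of its differences $o-o'$ to vanish.
- A trace cycle contributes $\operatorname{tr}W^j$, where $j$ is the signed sum of its differences $a-a'$.

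Form a graph with these cycles as vertices, in which each of the $k+1$ pairs joins the two cycles that contain it. The graph is connected, so it has at most $k+2$ vertices. With the normalization $n^{-k-1}$, only trees survive. Every trace cycle must also have $j=0$, since $\operatorname{tr}W^j/n\to0$ otherwise.

Suppose that a surviving pairing joins slots of different types. Such pairs form a nonempty forest, so some cycle contains exactly one of them. It cannot be a trace cycle, because $a$ determines the type. If it is an index cycle, following the rest of the cycle shows that the two slots are both of type $0$ or both of nonzero type. They must then have types $+$ and $-$, and the differences $o-o'$ sum to $\pm1$. This is also impossible.

Thus all pairs join equal types and equal indices, and the query is paired with itself. These are precisely the leading terms for $A^\circ$, which proves Eq. 15.

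**The resolvent.** Let $\mu$ be the limiting singular value law of $A^\circ$. For $\eta>0$, define
$$p=\int\frac{\eta\,d\mu(m)}{m^2+\eta^2},\qquad q=\lim\tfrac1n\mathbb E\operatorname{tr}A^\circ(A^{\circ\top}A^\circ+\eta^2)^{-1}.$$
Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathcal A=\begin{pmatrix}0&A^\circ\\A^{\circ\top}&0\end{pmatrix}$. The normalized block traces of $(i\eta-\mathcal A)^{-1}$ converge to $\mathcal G=-ipI-qJ$.

The matrix $\mathcal A$ is a sum of independent terms $YJY^\top/n$, where the $2n\times2$ block-diagonal matrix $Y$ holds the two vectors of one factor. Their covariance pattern $\Sigma$ is the all-ones matrix for true transitions and the identity for spurious ones. We apply the usual Marchenko–Pastur argument: remove one term by the Woodbury identity, and replace its quadratic forms by the entrywise product $\Sigma\circ\mathcal G$. For large $\eta$ all inverses are uniformly bounded, and we obtain
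$$\mathcal G^{-1}=i\eta I-\tau\sum_\Sigma\Sigma\circ\Big[J\big(I-(\Sigma\circ\mathcal G)J\big)^{-1}\Big].$$
On the eigenspace $J=1$, with $h=-q-ip$, this reads
$$\frac1h+\frac\tau{1-h}=i\zeta,\qquad\zeta=\eta+\frac{\tau p}{1+p^2}.\tag{16}$$
By analyticity it holds for every $\eta>0$.

Since $\operatorname{Im}h<0$, Eq. 16 identifies $h$ as the Cauchy transform at $i\zeta$ of the Marchenko–Pastur law $\nu$ with mean $\tau$. Hence
$$q=\int\frac{y\,d\nu(y)}{y^2+\zeta^2},\qquad p=\int\frac{\zeta\,d\nu(y)}{y^2+\zeta^2}.\tag{17}$$
In particular $0<q<\int_{y>0}y^{-1}d\nu=\bar q$. Solving the real and imaginary parts of Eq. 16 for $p$ and $\eta$ gives Eq. 1. The map $\eta\mapsto q$ is therefore continuous and injective, and it vanishes at infinity. It is a decreasing bijection from $(0,\infty)$ onto $(0,q_*)$.

**Passing to the polar factor.** By Eq. 16,
$$\mu(\{0\})=\lim_{\eta\to0}\eta p=\lim_{\eta\to0}\Big(\zeta p-\frac{\tau p^2}{1+p^2}\Big).$$
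If this is positive, then $p\to\infty$ and $\zeta\to0$, and Eq. 17 shows that it equals $(1-\tau)_+-\tau$. Thus $\mu(\{0\})\le(1-2\tau)_+$.

Conversely, the kernel of $A$ contains the orthogonal complement of the first $2N$ tokens, which is independent of $x$. This space carries an expected fraction $(1-2N/n)_+$ of $|x|^2$. So $\mu(\{0\})=(1-2\tau)_+$. By Eq. 15, the expected fraction carried by singular values in $(0,\varepsilon]$ vanishes as $n\to\infty$ and then $\varepsilon\to0$.

The predictor $f^{\rm or}$ maps a nonzero singular value $m$ of $A$ to $1$. By Lemma 1, $f^*$ maps it into $[m/(m+\sigma^2),1]$. Both can therefore be approximated in normalized mean square by applying
$$\frac2\pi\arctan\frac m\varepsilon=\frac2\pi\int_\varepsilon^\infty\frac{m\,d\eta}{m^2+\eta^2}$$
to the singular values. Eq. 15 now gives
$$\tfrac1n\mathbb E|f_{2N+1}|^2\to\min(1,2\tau),\qquad \tfrac1n\mathbb E\langle f_{2N+1},Wx\rangle\to\frac2\pi\int_0^\infty q\,d\eta=\frac2\pi\int_0^{q_*}\eta\,dq .$$
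This proves the formula for $\Lambda$.

**Early ascent.** For $\tau<\frac12$ we have seen that $\zeta\to0$ as $\eta\to0$, so $q_*=\bar q$. By Eq. 17,
$$\frac2\pi\int_0^{\bar q}\zeta\,dq=\frac2\pi\int_0^\infty q\,d\zeta=\nu((0,\infty))=\tau .$$
This gives the formula in (i).

Substitute $q=\bar qy$ with $0<y<1$. Then
$$p^2=\frac y{1-y}\cdot\frac{(1+\tau y)\big(1+\tau y/(1-\tau)\big)}{1-\tau},$$
so $0\le\partial_\tau\log p^2\le1+2/(1-\tau)\le5$. Hence $\partial_\tau\log\frac p{1+p^2}\ge-\frac52$. The prefactor $\tau\bar q=\tau^2/(1-\tau)$ has logarithmic derivative greater than $5$. Thus $\Lambda$ is strictly increasing.

**Many examples.** For $\tau\ge1$, Gaussian sample covariance bounds give, with probability tending to one,
$$\|A-\tau I\|\le C\sqrt\tau,\qquad\|H_{2N+1}/n-2\tau I\|\le C\sqrt\tau .$$
For the spurious part of $A$ we apply these bounds separately to even and odd $i$. For large $\tau$, the polar factor of $A$ is then $I+O(\tau^{-1/2})$, which gives $\Lambda(\tau)=O(1/\tau)$.

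The least-squares matrix, multiplied by $W^\top$, is
$$\frac{\tau}{2\tau+1/(\lambda n)}\,I+O(\tau^{-1/2}),$$
uniformly in $\lambda$. Its scalar factor is at most $\frac12$, which proves (ii). ∎
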